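# Interactive Testing Against Independence with Shared Entanglement: The Exact Tradeoff for Weakly Correlated Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two nodes observe i.i.d. uniform bits and test correlation $\rho$ against independence by exchanging classical messages of total rate $R$. Under a vanishing type I error, the type II error exponent is at most $\rho^2R$ if the nodes lack either interaction or shared entanglement. We determine what the two resources achieve together in the limit $\rho\to0$ with $R=r\rho$. The optimal exponent is $(\psi(r)+o(1))\rho^2$, where $\psi$ is given explicitly by complete elliptic integrals. This exceeds the classical optimum by a factor of order $1/\rho$. The converse holds for any shared state, any number of rounds, and any type I error bound in $(0,1)$. With $q\ge2$ rounds, the nodes achieve at least $(\psi(r\cos\frac{\pi}{2q})-o(1))\rho^2$.

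## I. INTRODUCTION

Testing against independence is the best understood case of Berger's problem of inference under communication constraints [1]. Node 1 observes $X^n$, node 2 observes $Y^n$, and they must decide whether the two sequences are dependent. Ahlswede and Csiszár [2] found the optimal type II error exponent for one message. Xiang and Kim [3] studied $q$ rounds and gave an example in which interaction raises the exponent from $0.5548$ to at least $0.5934$ bits.

For the most basic source, classical interaction can do little. Let $(X_i,Y_i)$ be i.i.d. pairs of uniform signs, and consider
$$H_0:\ \mathsf E[XY]=\rho,\qquad H_1:\ X\text{ and }Y\text{ are independent}.$$
A centralized tester has exponent $I(X;Y)=\rho^2/2+O(\rho^4)$. By the work of Liu, Cuff, and Verdú [4] and of Hadar, Liu, Polyanskiy, and Shayevitz [5], no classical protocol of total rate $R$ and vanishing type I error has exponent above $\rho^2R$. A fixed fraction of $I(X;Y)$ therefore costs a fixed rate, however small $\rho$ is.

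This paper asks how far that limit moves when the nodes share entanglement, while the source and the links remain classical. Quantum versions of the problem have been studied for one-way communication [6] and at zero rate [7]. Distributed amplitude estimation [8], [9] gives a quadratic saving for inner product estimation at constant error, and this is optimal up to logarithmic factors; see [10]. Run on blocks of order $1/\rho^2$ samples, it yields a positive fraction of $I(X;Y)$ at rate $O(\rho\ln(1/\rho))$, with order $1/\rho$ rounds. These results do not determine a rate–exponent curve.

We determine the whole curve, including constants, as $\rho\to0$ with $R/\rho$ fixed. Two rounds come within a factor $\sqrt2$ of the optimal rate.

The proofs use several known ideas. The converse starts from the factorization bound of Linial and Shraibman [11] and follows Razborov [12] in reducing a protocol to a function of one variable. The test uses geometric phases [13], the quantum information cost of learning and forgetting [14], one-shot state redistribution [15], and a band-limited pointer as in phase estimation [16]. The new ingredients are an explicitly solvable obstacle problem that governs both bounds, and an oscillator state whose communication cost meets the converse.

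Section II defines the model and treats one message. Section III states the main theorem and proves the converse. Section IV proves achievability. Rates and entropies are in nats. We write $\mathsf P_j,\mathsf E_j$ for probability and expectation under $H_j$, and put $S=\sum_iX_iY_i$ and $Z=S/(n\rho)$.

## II. ONE-WAY HYPOTHESIS TESTING WITH SHARED ENTANGLEMENT

A $q$-round test of length $n$ and rate $R$ consists of

- a shared quantum state on separable Hilbert spaces, independent of the source and of the hypothesis;
- $q$ encoders, used by the nodes alternately, the last by node 2. In round $l$ the sender makes a measurement that may depend on its sequence and on earlier messages, and sends the outcome $m_l\in\mathcal M_l$, where $\sum_l\ln|\mathcal M_l|\le nR$;
- a tester, which is a final binary measurement by node 1 that may depend on $x^n$ and on the messages.

Let $\beta^*_{n,q}(R,\epsilon)$ be the infimum of the type II error probability over tests with type I error probability at most $\epsilon$, and let
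$$\theta_q(R,\epsilon):=\liminf_{n\to\infty}-\frac1n\ln\beta^*_{n,q}(R,\epsilon).$$
For $q=\infty$, the number of rounds may depend arbitrarily on $n$. All upper bounds below also hold with $\limsup$ in place of $\liminf$.

**Theorem 1 ([4], [5]):** For a classical test with any number of rounds, the relative entropy between the laws of $(X^n,M^q)$ under $H_0$ and $H_1$ is at most $\rho^2nR$. Hence its exponent is at most $\rho^2R/(1-\epsilon)$.

A standard argument gives the same bound for one message with entanglement.

**Proposition 1:** $\theta_1(R,\epsilon)\le\rho^2R/(1-\epsilon)$.

*Proof:* For states $\omega\pm\Gamma$, let $\chi(t)$ be the Holevo information of the equiprobable pair $\omega\pm t\Gamma$. Put $J_\lambda=(\omega+\lambda)^{-1/2}\Gamma(\omega+\lambda)^{-1/2}$. The formula $x\ln x=\int_0^\infty(\frac{x}{1+\lambda}-\frac{x}{x+\lambda})\,d\lambda$ gives
$$\chi(t)=\int_0^\infty\lambda\operatorname{tr}\big[(\omega+\lambda)^{-1}t^2J_\lambda^2(1-t^2J_\lambda^2)^{-1}\big]d\lambda .$$
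Thus $\chi(\rho)\le\rho^2\chi(1)$. Finite-dimensional approximation extends this to separable spaces.

Let $Q$ consist of the message and node 1's quantum system. Under $H_0$,
$$I(Q;X^n)\le\sum_iI(QY^{i-1};X_i)\le\rho^2\sum_iI(QY^{i-1};Y_i)=\rho^2I(Q;Y^n)\le\rho^2nR .$$
The left side is the relative entropy between the tester's states under the two hypotheses. By data processing it is at least $(1-\epsilon)\ln(1/\beta)-\ln2$, where $\beta$ is the type II error. ∎

## III. INTERACTIVE HYPOTHESIS TESTING WITH SHARED ENTANGLEMENT

For $0\le k<1$, write $k'=\sqrt{1-k^2}$ and
$$\Delta(k):=\int_0^{\pi/2}\frac{k^2\sin^2\phi}{\sqrt{1-k^2\sin^2\phi}}\,d\phi .$$
This is the difference $\mathbf K(k)-\mathbf E(k)$ of the complete elliptic integrals, and it increases from $0$ to $\infty$. Define
$$\psi(r):=\frac2\pi\int_0^b\Delta(k')\,d\Delta(k),\qquad\text{where }\Delta(b)=r. \tag{1}$$

**Theorem 2:** For every $r>0$, $\epsilon\in(0,1)$, and integer $q\ge2$,
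$$\psi\Big(r\cos\frac{\pi}{2q}\Big)\le\liminf_{\rho\to0}\frac{\theta_q(r\rho,\epsilon)}{\rho^2}\le\limsup_{\rho\to0}\frac{\theta_\infty(r\rho,\epsilon)}{\rho^2}\le\psi(r).$$
In particular, $\theta_\infty(r\rho,\epsilon)/\rho^2\to\psi(r)$ as $\rho\to0$.

*Remark 1:* Differentiation confirms the closed form
$$\psi(r)=\tfrac1\pi\big[b^2\mathbf K(b)\mathbf K(b')-\Delta(b)\mathbf E(b')\big].$$
The function $\psi$ is increasing and concave. As $r\to0$ it equals $\frac r\pi\ln\frac1r+O(r)$, and as $r\to\infty$ we have $\fr12-\psi(r)\sim4e^{-2r-2}$. Hence two rounds attain $(1-o(1))I(X;Y)$ whenever $\rho\to0$ and $R/\rho\to\infty$.

*Remark 2:* By teleportation and superdense coding, the theorem also covers entanglement-assisted qubit links, with each qubit counted as two bits.

*Remark 3:* We do not determine the exponent at fixed $\rho$, and we do not claim that the factor $\cos\frac{\pi}{2q}$ is optimal for finite $q\ge2$.

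*Example 1 (Interaction and entanglement help together):* For $b^2=1/2$ we get $r\approx0.503$ and $\psi(r)\approx0.331$. As $\rho\to0$, rate $0.503\rho$ thus yields about $66\%$ of the centralized exponent, and no test does better. Two rounds reach the same exponent at rate $0.712\rho$. At these rates, classical tests and one-way entangled tests obtain a vanishing fraction.

Both halves of the proof use the following function.

**Lemma 1:** Fix $b\in(0,1)$, and put $\sigma=2\Delta(b)/\pi$ and $\psi=\psi(\Delta(b))$. There is a Lipschitz subharmonic function $u$ on $\mathbb C$, symmetric in both axes and nondecreasing in $|\operatorname{Im}z|$, with the following properties.

(a) For real $s$, $u(s)\le s^2/2-\psi$, with equality for $|s|\le b$. Also $u(s)<0$ for $|s|<1$, and $u(s)=0$ for $|s|\ge1$.

(b) The function $u$ is harmonic off the set $\mathcal E=\{s\in\mathbb R:|s|\le b\text{ or }|s|\ge1\}$, and
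$$\sigma|\operatorname{Im}z|-\psi\le u(z)\le\sigma|\operatorname{Im}z|.$$

*Proof:* We superpose simpler extremal functions, in the manner of [17]. On the upper half-plane let
$$g_k(z)=\sqrt{\frac{1-z^2}{z^2-k^2}},\qquad G_k(z)=\operatorname{Re}\int_1^zg_k,$$
taking the branch that is positive on $(k,1)$. Then $\operatorname{Im}g_k\le0$ and $g_k=-i+O(z^{-2})$. On the real line, $g_k$ is real and odd for $k<|s|<1$, and imaginary elsewhere.

Extend $G_k$ by reflection. It is subharmonic, nondecreasing in $|\operatorname{Im}z|$, and harmonic across $k<|s|<1$. It vanishes for real $|s|\ge1$, and equals $-\int_{\max(k,|s|)}^1g_k$ for $|s|\le1$. The substitution $s^2=1-k'^2\sin^2\phi$ gives $\int_k^1g_k=\Delta(k')$. The bounded function $G_k-|\operatorname{Im}z|$ therefore lies in $[-\Delta(k'),0]$, by the maximum principle.

Set $u=\frac2\pi\int_0^bG_k\,d\Delta(k)$. Then (b) holds and $u(0)=-\psi$. Since $\Delta'(k)=O(k)$ on $[0,b]$, the integral $\int_0^b|g_k(z)|\,d\Delta(k)$ is bounded in $z$, so $u$ is Lipschitz. For $0<s<1$,
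$$u'(s)=\frac2\pi\sqrt{1-s^2}\int_0^{\min(s,b)}\frac{d\Delta(k)}{\sqrt{s^2-k^2}} .$$
Expand $\Delta$ in powers of $k$ and use Wallis's identity $m\int_0^{\pi/2}\sin^m\cdot\int_0^{\pi/2}\sin^{m-1}=\pi/2$. This gives
$$\frac2\pi\int_0^s\frac{d\Delta(k)}{\sqrt{s^2-k^2}}=\frac{s}{\sqrt{1-s^2}}.$$
Hence $0<u'(s)\le s$, with equality for $s\le b$. Together with $u(s)=0$ for $|s|\ge1$, this proves (a). In particular, $\psi\le1/2$. ∎

*Proof of the Converse for Theorem 2:* Let $\Delta(b)=r$, $\sigma=2r/\pi$, and $N=n\rho^2$. Consider a test of rate $R=r\rho$ that accepts $(x,y)=(x^n,y^n)$ with probability $\alpha(x,y)$. Its type II error is $\beta=\mathsf E_1\alpha$.

*Step 1: a growth bound.* Purify the shared state to $\Psi$. For each transcript $m$ there are local operators $0\le A^m_x,B^m_y\le I$ such that
$$\alpha(x,y)=\sum_m\langle\Psi|A_x^m\otimes B_y^m|\Psi\rangle .$$
When node 2's messages are fixed, the $A^m_x$ sum to at most $I$, and symmetrically for the $B^m_y$. Let $R_j$ be the rate sent by node $j$. The vectors $a_x=(A_x^m\Psi)_m$ and $b_y=(B^m_y\Psi)_m$ then satisfy
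$$\alpha(x,y)=\langle a_x,b_y\rangle,\qquad\|a_x\|^2\le e^{nR_2},\qquad\|b_y\|^2\le e^{nR_1}.$$
In terms of their Fourier coefficients on the cube,
$$F(t):=\mathsf E_1\Big[\alpha\prod_i(1+tX_iY_i)\Big]=\sum_{J\subseteq[1:n]}t^{|J|}\langle\hat a(J),\hat b(J)\rangle .$$
By Parseval's identity, $|F|\le e^{nR/2}$ on the closed unit disc. On $[-1,1]$, $F$ is a probability. Since $\tanh$ maps the strip $|\operatorname{Im}s|\le\pi/4$ into that disc, the three-lines theorem gives
$$|F(\tanh s)|\le\exp\big(\tfrac2\pi nR\,|\operatorname{Im}s|\big)$$
in the strip.

Define
$$M(t):=\mathsf E_1\big[\alpha\, e^{N(tZ-t^2/2)}\big]=e^{-Nt^2/2}\cosh^n(\rho t)\,F(\tanh\rho t).$$
For $t$ in any fixed bounded set and small $\rho$,
$$|M(t)|\le\exp N\big(\sigma|\operatorname{Im}t|+O(\rho^2)\big). \tag{2}$$
For all $t$, the inequality $\cosh s\le e^{s^2/2}$ for real $s$ gives
$$|M(t)|\le\exp\big(N(\operatorname{Im}t)^2/2\big). \tag{3}$$

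*Step 2: localizing the empirical correlation.* For $\delta\in(0,1)$, define the entire function
$$\begin{aligned}H(z)&:=\mathsf E_1\Big[\alpha\exp N\Big(zZ-\frac{z^2}2-\frac{(Z-z)^2}{2\delta}\Big)\Big]\\&=\sqrt{\frac{N\delta}{2\pi}}\int_{\mathbb R}M(z+iy)\,e^{-N(1+\delta)y^2/2}\,dy .\end{aligned}$$
For real $s$, we have $H(s)\le M(s)\le1$. Maximizing the exponent over $Z$ gives a second bound, so that
$$0\le H(s)\le\min\big\{1,\ \beta e^{N(1+\delta)s^2/2}\big\}. \tag{4}$$

Fix $T$ and let $|z|\le T$. Choose $y_0=y_0(T,\delta)$ so that $(|y|+T)^2-(1+\delta)y^2\le-\delta y^2/2$ for $|y|\ge y_0$. In the integral, use (3) for $|y|\ge y_0$ and (2) elsewhere. For small $\rho$ and then large $n$, this yields
$$N^{-1}\ln|H(z)|\le\sigma|\operatorname{Im}z|+\sigma^2/2+1 . \tag{5}$$

The event $|Z-1|\le\rho$ has $\mathsf P_0$-probability tending to one as $n\to\infty$. On this event the log-likelihood ratio is
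$$S\operatorname{artanh}\rho+\tfrac n2\ln(1-\rho^2)=N\big(Z-\tfrac12+O(\rho^2)\big).$$
Since $\mathsf E_0\alpha\ge1-\epsilon$, for large $n$ we obtain
$$N^{-1}\ln H(1)\ge-O(\rho^2/\delta). \tag{6}$$

*Step 3: comparison.* Suppose that for some $\theta>\psi(r)$ there are arbitrarily small $\rho$ with $\beta\le e^{-N\theta}$ for infinitely many $n$. Choose $c\in(1,1/b)$ and $\delta>0$ with $c^2\psi(r)+\delta/2\le\theta$. Let $u_c(z)=c^2u(z/c)$.

The function $N^{-1}\ln|H|-u_c$ is subharmonic on $\{|z|<T\}\setminus c\mathcal E$. By (4) and Lemma 1(a), it is nonpositive on $c\mathcal E$. By (5) and Lemma 1(b), it is at most $\sigma^2/2+1+c^2\psi(r)$ on $|z|=T$. This constant does not depend on $T$, while the harmonic measure of the circle, seen from $z=1$ in the slit disc, tends to zero as $T\to\infty$.

Fixing a sufficiently large $T$, we conclude that
$$N^{-1}\ln H(1)\le u_c(1)/2<0 .$$
This contradicts (6) for small $\rho$. ∎

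## IV. PROOF OF ACHIEVABILITY

The test measures $Z$ with a pointer held by node 1. We first find the cost of coupling the pointer to $S$, and then design the pointer.

**Lemma 2:** Fix $q\ge2$ and a finite set $\mathcal W\subset[-1,1]$. Let $n\to\infty$ with $\gamma=\Theta(n^{-1/2})$ and $n\rho^2=O(1)$. There is a $q$-round protocol of total length at most
$$(\pi+o(1))\,n\gamma\big/\cos\tfrac{\pi}{2q}$$
that applies $|w\rangle\mapsto e^{i\gamma wS}|w\rangle$, $w\in\mathcal W$, to a register of node 1. The register may be entangled with other local registers. The expected error in trace distance is $o(1)$ under either hypothesis.

*Proof:* The nodes pass $n$ oscillators back and forth, displacing them according to their data. Each oscillator is entangled with systems at both nodes, which makes the transfers cheap. Below, $\tilde O$ hides powers of $\ln n$.

*Step 1: the oscillator state.* Let $L=\lceil\ln^2n\rceil$, and let $e_0,\dots,e_{2L-1}$ be the standard basis of $\mathbb R^{2L}$. Put
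$$A=\{e_{2k+1}-e_{2k}\}_{0\le k<L},\qquad B=\{e_{2k}-e_{2k-1}\}_{1\le k<L},\qquad c=e_0+\sum_{v\in B}v .$$
These $2L$ vectors form a basis. To each basis vector $v$ assign a mode with position $\langle v,G\rangle$, where $G$ is a standard Gaussian vector. Let $\Omega$ be the pure state whose wave function is the square root of the joint density of these positions.

Call the three groups of modes $A$, $B$, and $C=\{c\}$. Let $U(u)$ translate the position $\xi$ of $C$ by $u\in\mathbb R$, and let $V(v)=e^{iv\xi}$. Then
$$V(v)U(u)=e^{iuv}U(u)V(v). \tag{7}$$

Consider either of the cuts $(E,F)=(BC,A)$ and $(AC,B)$. Let $f_j$ be orthonormal principal vectors of $\operatorname{span}E$ relative to $\operatorname{span}F$, with angles $\phi_j$, and put $s_j=\sin\phi_j$. In the corresponding canonical coordinates $(\xi_j,p_j)$, the state $\Omega$ is a product of two-mode squeezed vacua, together with a single-mode vacuum for each $s_j=1$.

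Mode $j$ has annihilation operator $(\xi_j+2is_jp_j)/(2\sqrt{s_j})$; call its number operator $\hat n_j$. For $s_j<1$, the mode is thermal with inverse temperature $\lambda_j=2\operatorname{artanh}s_j$, and its occupation number equals that of its partner in $F$. For $s_j=1$ we define $\lambda_j=\ln n$.

The computation below shows that $F$ has no unpaired modes and $E$ has at most two. Let $K_F=-\ln\Omega_F$ and $K_E=\sum_j\lambda_j\hat n_j+\text{const}$, with the constant chosen so that the first of the following relations holds. The second then follows.
$$(K_E-K_F)\Omega=0,\qquad\operatorname{tr}e^{-K_E}\le(1-1/n)^{-2}. \tag{8}$$

Displacing each $(\xi_j,p_j)$ by $(d_j,d_j')$ adds to $K_E$ a linear term and the constant $\sum_j\lambda_j\big(d_j^2/(4s_j)+s_jd_j'^2\big)$. Put $h_j=\lambda_j/(2s_j)$. Since $e_0\perp B$, the constant for $U(u)$ acting on $K_{BC}$ is
$$\kappa_U(u)=\tfrac12u^2\sum_j\langle f_j,e_0\rangle^2h_j .$$
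For the other cut, the vectors $\tilde f_j=P_{B^\perp}f_j/s_j$ are orthonormal, and $P_{B^\perp}c=e_0$. Hence the constant for $V(v)$ acting on $K_{AC}$ is
$$\kappa_V(v)=2v^2\sum_j\langle\tilde f_j,e_0\rangle^2h_j .$$

In the first cut, the $f_j$ diagonalize the compression of $P_{\operatorname{span}A}$ to $\operatorname{span}BC$. In the second, the $\tilde f_j$ diagonalize the compression of $P_{(AC)^\perp}$ to $B^\perp$. The eigenvalues are $\cos^2\phi_j$ in both cases. Note that $\operatorname{span}AC=\operatorname{span}(A,e_{2L-1})$, so $e_{2L-1}$ splits off from the second matrix with eigenvalue zero.

Use the basis $e_0$, $(e_{2k}\mp e_{2k-1})/\sqrt2$ for $1\le k<L$, with the minus sign for the first cut. Both matrices are then tridiagonal, with diagonal entries $\frac12$ and off-diagonal entries $\frac1{2\sqrt2},\frac14,\dots,\frac14$. The only exception is that the last diagonal entry of the second matrix is $\frac14$. The eigenvectors are
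$$\big(1,\sqrt2\cos2\phi_j,\dots,\sqrt2\cos2(L-1)\phi_j\big),\qquad1\le j\le L,$$
with the following angles and squared overlaps with $e_0$ after normalization:

- first cut: $\phi_j=\frac{(2j-1)\pi}{4L}$, each with weight $\frac1L$;
- second cut: $\phi_j=\frac{(2j-1)\pi}{4L-2}$, with weight $\frac2{2L-1}$ for $j<L$ and $\frac1{2L-1}$ for $j=L$.

The term with $s_j=1$ contributes $O(\ln n/L)=o(1)$. The remaining terms form Riemann sums of a monotone function with a logarithmic singularity, and they converge to
$$\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}\sin\phi}{\sin\phi}\,d\phi=\sum_{m\ge0}\frac{\binom{2m}m}{4^m(2m+1)}=\frac\pi2 .$$
Therefore
$$\kappa_U(u)=(\tfrac\pi4+o(1))u^2,\qquad\kappa_V(v)=(\pi+o(1))v^2. \tag{9}$$
Moreover, all the coordinate changes have condition numbers $\tilde O(1)$, and all $\lambda_j$ and $1/s_j$ are $\tilde O(1)$. Each $K$ is thus a quadratic polynomial in the canonical operators with coefficients $\tilde O(1)$.

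*Step 2: narrowing the spectra.* Take $n$ copies of $\Omega$, and let each $K$ now denote its sum over the copies. The fluctuations of these sums are at least comparable to the communication budget, so we filter them out.

The operators $K_A$ and $K_B$ commute and have variance $\tilde O(n)$. Some square of side $n^{0.4}$, with center $(\mu_A,\mu_B)$, therefore has probability at least $1/\tilde O(n^{0.2})$. The nodes share the normalized state
$$\Omega_n=p^{-1/2}\exp\Big(-\frac{(K_A-\mu_A)^2+(K_B-\mu_B)^2}{4n^{0.8}}\Big)\Omega^{\otimes n},\qquad p^{-1}=\tilde O(n^{0.2}).$$
For $F\in\{A,B\}$, let $\Pi_F$ project onto $|K_F-\mu_F|\le n^{0.44}$. This projector has probability $1-o(1)$. The filter is a product of local contractions, so for large $n$,
$$\Pi_F(\Omega_n)_F\Pi_F\le\exp(-\mu_F+n^{0.45}). \tag{10}$$

Let $|u_i|\le u$ and $|v_i|\le v$, with $u,v=O(n^{-1/4})$. We claim that, uniformly and with probability $1-o(1)$,
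$$\begin{aligned}K_{BC}&\le\mu_A+n\kappa_U(u)+n^{0.45}&&\text{in the state }\textstyle\bigotimes_iU(u_i)\,\Omega_n,\\K_{AC}&\le\mu_B+n\kappa_V(v)+n^{0.45}&&\text{in the state }\textstyle\bigotimes_iV(v_i)\,\Omega_n.\end{aligned}\tag{11}$$

We prove the first bound; the second has the same proof. Conjugation by the displacement turns $D=K_{BC}-K_A$ into $D+\Lambda$ plus a constant of at most $n\kappa_U(u)$, where $\Lambda$ is linear in the canonical operators of $BC$. Both $D$ and $\Lambda$ commute with the filter on $A$. The filter on $B$ is the average of $e^{it(K_B-\mu_B)}$ over a Gaussian $t$ of variance $n^{-0.8}/2$.

On one copy, let $\omega_t=e^{itK_B}\Omega$. This flow rotates the modes of $B$, so it changes the coefficients of $D$ by $\tilde O(|t|)$. By (8),
$$\|D\omega_t\|=\tilde O(|t|),\qquad|\langle\omega_t,D\omega_t\rangle|=|\langle\omega_t-\Omega,D\omega_t\rangle|=\tilde O(t^2).$$
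Linear terms have mean zero in $\omega_t$. On $n$ copies it follows that
$$\|(D+\Lambda)\omega_t^{\otimes n}\|=\tilde O\big(nt^2+\sqrt n|t|+n^{1/4}\big).$$
Averaging over $t$ and multiplying by $p^{-1/2}$ gives $\|(D+\Lambda)\Omega_n\|=\tilde O(n^{0.35})$. Chebyshev's inequality and the concentration of $K_A$ now prove (11).

*Step 3: the cost of one transfer.* We use the one-shot state redistribution theorem [15], combined with teleportation, in the following form.

> For every $\delta>0$ there are $\delta_1>0$ and $c_1$ such that, for any finite-dimensional pure state $\Psi$ on $\mathsf{ACBR}$, the system $\mathsf C$ can be moved from the holder of $\mathsf A$ to the holder of $\mathsf B$ with error $\delta$. The transfer uses shared entanglement and one classical message of length at most $H^{\delta_1}_{\max}(\mathsf C|\mathsf B)-H^{\delta_1}_{\min}(\mathsf C|\mathsf{BR})+c_1$.

Suppose that $\Psi_{\mathsf A}$ and $\Psi_{\mathsf B}$, compressed by projectors of probability $1-o(1)$, have norms at most $e^{-k_{\mathsf A}}$ and $e^{-k_{\mathsf B}}$. Suppose also that $\Psi_{\mathsf{AC}}$ and $\Psi_{\mathsf{BC}}$ have weight $1-o(1)$ on subspaces of dimensions at most $e^{k_{\mathsf{AC}}}$ and $e^{k_{\mathsf{BC}}}$.

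By the Schmidt decomposition, some projector $\Pi_{\mathsf{BR}}$ of rank at most $e^{k_{\mathsf{AC}}}$ has probability $1-o(1)$. The vector $\Pi_{\mathsf{BR}}\Pi_{\mathsf A}\Psi$ is close to $\Psi$, and its marginal on $\mathsf{BRC}$ is at most $e^{-k_{\mathsf A}}\Pi_{\mathsf{BR}}\otimes I$. Hence $H^{\delta_1}_{\min}(\mathsf C|\mathsf{BR})\ge k_{\mathsf A}-k_{\mathsf{AC}}$. The duality $H^{\delta_1}_{\max}(\mathsf C|\mathsf B)=-H^{\delta_1}_{\min}(\mathsf C|\mathsf{AR})$ bounds the other term in the same way. A transfer in either direction therefore costs at most
$$k_{\mathsf{AC}}+k_{\mathsf{BC}}-k_{\mathsf A}-k_{\mathsf B}+c_1. \tag{12}$$
These min-entropy bounds survive local finite-rank truncation, so (12) also applies to oscillators.

For the analysis, put $(w,x,y)$ in uniform superposition, with a copy in a reference system $\mathsf R$. Take $\mathsf A=(w,x,A^n)$, $\mathsf B=(y,B^n)$, and $\mathsf C=C^n$. Suppose that, given $(w,x,y)$ and up to a phase, the oscillators are in the state
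$$\textstyle\bigotimes_iV(vy_i)U(uwx_i)\,\Omega_n .$$
The marginals on the nodes' systems are block diagonal in the inputs, so (10) supplies $k_{\mathsf A}$ and $k_{\mathsf B}$.

For $\mathsf{BC}$, use the first spectral projector in (11), conjugated by the $y$-controlled displacement. For $\mathsf{AC}$, use the second, conjugated by the $(w,x)$-controlled displacement. By (8), the projector onto $K_E\le k$ has rank $O(e^k)$. In (12), the input entropies and the numbers $\mu_A,\mu_B$ cancel. The transfer costs
$$n\big(\kappa_U(u)+\kappa_V(v)\big)+O(n^{0.45}). \tag{13}$$

*Step 4: the protocol.* Choose reals $z_1,\dots,z_q$, and set $z_0=z_{q+1}=0$. The first sender initially holds $C^n$. In round $l$, the sender changes its displacement parameter to $u=\sqrt2z_l$ if it is node 1, or to $v=z_l/\sqrt2$ if it is node 2. It then transfers $C^n$. After round $q$, node 1 resets $u$ to zero.

The final oscillator state does not depend on $w$. By (7), the accumulated phase is
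$$wS\sum_{l:\ q-l\text{ even}}z_l(z_{l-1}-z_{l+1}).$$
Take $|z_l|=\zeta\sin\frac{l\pi}{2q}$, with signs that make each adjacent product contribute positively. The sine recurrence gives
$$\sum_{l<q}|z_lz_{l+1}|=\cos\frac\pi{2q}\Big(\sum_{l<q}z_l^2+\frac{z_q^2}2\Big).$$
Choose $\zeta=\Theta(n^{-1/4})$ to make this equal to $\gamma$. By (9) and (13), round $l$ costs $(\frac\pi2+o(1))\,n(z_{l-1}^2+z_l^2)$. These costs sum to the claimed length. The total error is at most $q\delta$, and we let $\delta\to0$ slowly.

Measuring the reference copies of $x$ and $y$ produces the inputs under $H_1$. Any state of the $w$ register, with its purification, is obtained by postselection on its reference copy with probability at least $1/|\mathcal W|$. This multiplies the error by at most $|\mathcal W|$. Finally, the likelihood ratio has second moment $(1+\rho^2)^n=O(1)$. By the Cauchy–Schwarz inequality, the expected error also vanishes under $H_0$. ∎

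From here on, $u$ again denotes the function of Lemma 1.

**Lemma 3:** Fix $b\in(0,1)$ and $\eta>0$. For every large integer $N$ there is an entire function $f$ of exponential type at most $N(\sigma/2+\eta)$ such that $\int_{\mathbb R}|f|^2=1$,
$$\int_{|s|>\eta}|f(s)|^2ds\le\eta,\qquad\text{and}\qquad|f(1-s)|^2\le e^{N(u(s)+\eta)}\ \text{ for }-2\le s\le2 .$$

*Proof:* The Riesz measure $\mu$ of $u$ lies on $\mathbb R$, and it has bounded density because $u$ is Lipschitz. By symmetry and linear growth,
$$u(z)=u(0)+\int_0^\infty\ell_z\,d\mu,\qquad\ell_z(t)=\ln|1-z^2/t^2| .$$
Let $t_j$ be the jump points of $\lfloor\frac N2\mu(0,t]\rfloor$, and put $P(z)=e^{Nu(0)/2}\prod_j(1-z^2/t_j^2)$. The rounding error in the counting function is at most $\min\{1,O(Nt)\}$.

Let $|\operatorname{Im}z|\ge1/N$. For $t\le1/N$ we have $|\ell_z'(t)|\le4/t$. For $t\ge1/N$, the function $\ell_z$ has at most two monotone pieces, and its total variation is $O(\ln(N(2+|z|)))$. Integration by parts gives
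$$\ln|P(z)|=\tfrac N2u(z)+O\big(\ln(N(2+|z|))\big). \tag{14}$$
The zeros of $P$ are real, so $|P(s)|\le|P(s+i/N)|$. Since $u$ is Lipschitz, the upper bound in (14) also holds on $\mathbb R$.

Let
$$f_0(z)=P(z)\Big(\frac{\sin\eta(z-1)}{\eta(z-1)}\Big)^N .$$
This function is square integrable and has type at most $N(\sigma/2+\eta)$. Since $u(1+i/N)\ge0$, (14) gives $|f_0(1+i/N)|\ge N^{-O(1)}$. The Paley–Wiener representation then gives $\|f_0\|_2\ge N^{-O(1)}$.

Set $f(1-z)=f_0(z)/\|f_0\|_2$. The pointwise bound follows from (14). Because $u\le0$ on $\mathbb R$, the sine factor makes the mass outside $[-\eta,\eta]$ exponentially small in $N$. ∎

*Proof of Achievability for Theorem 2:* Choose $b$ and $\eta\in(0,1/4)$ with
$$\Delta(b)+\pi\eta<r\cos\frac\pi{2q},$$
and write $\psi=\psi(\Delta(b))$. Fix a large $N$, take $f$ from Lemma 3, and put $\tau=N(\sigma/2+\eta)$. Consider one block of $n=\lceil N/\rho^2\rceil$ samples.

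By the Paley–Wiener theorem,
$$f(s)=\sqrt{\frac{\tau}{2\pi}}\int_{-1}^1\varphi(w)e^{-i\tau ws}dw$$
for a unit vector $\varphi\in L^2[-1,1]$. Node 1 prepares $\varphi$. Suppose first that it could multiply $\varphi(w)$ exactly by $e^{i\tau wZ}$. A Fourier measurement would then return $Z+\Xi$, where $\Xi$ is independent of $Z$ and has density $|f|^2$. The block is accepted if $|Z+\Xi-1|\le2\eta$.

Under $H_0$, rejection has probability at most $\eta+1/(N\eta^2)\le2\eta$.

Under $H_1$, condition on $\Xi=1-s$. Hoeffding's inequality bounds the acceptance probability by $\exp(-N(|s|-2\eta)_+^2/2)$. For $|s|>2$ this is at most $e^{-N\psi}$. For $|s|\le2$, use Lemma 3 and the bound $u(s)\le s^2/2-\psi$. The total acceptance probability is at most $5e^{-N(\psi-5\eta)}$.

To implement the multiplication, coherently round $w$ in the phase to a finite grid, and apply Lemma 2 with $\gamma=\tau/(n\rho)$. Since $\mathsf E_j|Z|$ is bounded, a fine grid that does not depend on $\rho$ makes the rounding error arbitrarily small. The error of Lemma 2 vanishes as $\rho\to0$, with $N$ and the grid fixed. For small $\rho$, the block therefore has error probabilities at most $3\eta$ and $6e^{-N(\psi-5\eta)}$. Its rate is at most
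$$\frac{(\pi+o(1))\gamma}{\cos(\pi/2q)}\le\frac{\rho\,(\Delta(b)+\pi\eta+o(1))}{\cos(\pi/2q)}\le r\rho .$$

Now fix such a $\rho$ and run $m$ independent blocks in parallel, still in $q$ rounds. Accept $H_0$ if at least $(1-4\eta)m$ blocks are accepted. The type I error vanishes as $m\to\infty$. A union bound over the at most $2^m$ sets of accepted blocks gives
$$\liminf_{\rho\to0}\frac{\theta_q(r\rho,\epsilon)}{\rho^2}\ge(1-4\eta)(\psi-5\eta)-\frac{\ln12}N .$$
Let $N\to\infty$, then $\eta\to0$, and finally $\Delta(b)\uparrow r\cos\frac\pi{2q}$. ∎
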